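\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
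\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}
\title{Sharp Limits of Fixed-Coefficient Bias Correction in\\ Decentralized SGD over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed undirected network, methods that correct the bias due to heterogeneous data reach linear speedup sooner than decentralized SGD (D-SGD). Yuan, Alghunaim and Huang proved this for D$^2$/Exact-Diffusion and asked whether the gain survives when the topology changes over time. We show that in the worst case it does not, and we determine what such methods achieve instead. We consider $n$ nodes, $L$-smooth costs, noise of bounded variance, a constant learning rate, and lazy doubly stochastic weight matrices that halve disagreement every $\tau$ iterations.

We first prove that gradient tracking tolerates learning rates up to order $1/(L\tau\min\{n,\sqrt{\tau}\})$. Its transient stage is $\tilde O(n\tau^2)$ for strongly convex costs and $O(n^3\tau^4)$ for generally convex costs. We then prove matching lower bounds, for large $\tau$ and large $n$ that is a power of two. They cover a class of linear bias-corrected methods with any number of stored vectors and messages, whose coefficients are fixed independently of the network and the learning rate. The class contains EXTRA, D$^2$/Exact-Diffusion and gradient tracking. No member improves on the transient stages known for D-SGD, up to logarithms. Every member can diverge on quadratics over undirected graphs once its learning rate exceeds the threshold above by a factor $O(\sqrt{\ln\tau})$. For gradient tracking a constant factor suffices, so its stability threshold on large networks is exactly of order $\tau^{-3/2}/L$.
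\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes that exchange messages only with their neighbors solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{\xi_i\sim D_i}F(x;\xi_i).
\end{equation}
After enough iterations, decentralized SGD (D-SGD) converges as fast as parallel SGD on $n$ machines. The length of this wait, called the \emph{transient stage}, measures the cost of the network.

Let $\tau$ be the number of iterations that the network needs to halve disagreement. A fixed weight matrix with spectral gap $1-\beta$ has $\tau\asymp1/(1-\beta)$. When the distributions $D_i$ differ, the transient stage of D-SGD is $\tilde O(n\tau^2)$ for strongly convex costs and $O(n^3\tau^4)$ for generally convex costs, on fixed and time-varying networks alike \cite{unified}. Yuan, Alghunaim and Huang \cite{yah} showed that on a fixed undirected network D$^2$/Exact-Diffusion \cite{d2,ed} shortens these stages to $\tilde O(n\tau)$ and $O(n^3\tau^2)$. Their paper ends by asking whether EXTRA \cite{extra}, D$^2$/Exact-Diffusion, gradient tracking (GT) \cite{augdgm,next,diging} and their relatives keep this advantage over time-varying topologies.

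This question has two parts. One is how well these methods really perform, since the existing bounds might be loose. The other is whether a different design of the same kind could do better. We answer both.

\subsection{Main Results}
Throughout, the weight matrices are doubly stochastic and \emph{lazy}, meaning that their diagonal entries are at least $1/2$. The matrix $(I+W)/2$ used in \cite{yah} has this form. Put
\begin{equation}\label{eq:M}
M=\min\{n,\sqrt\tau\}.
\end{equation}

\noindent\textbf{Gradient tracking.} For $L$-smooth costs, our convergence bounds for GT hold for every learning rate $\gamma\le1/(100L\tau M)$. The network adds an error of order $L\gamma^2\tau^2\sigma^2$, where $\sigma^2$ is the noise variance (Theorem~\ref{thm:upper}). The familiar bounds, which use only the contraction of the weight matrices, need $\gamma\lesssim1/(L\tau^2)$ and have $\tau^3$ in this error.

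\smallskip
\noindent\textbf{Lower bounds.} Definition~\ref{def:class} describes a class of linear bias-corrected methods in which only the learning rate is tuned. Table~\ref{tab} shows that GT is optimal in this class, up to logarithms, and that the optimal transient stages are those of D-SGD. The lower bound on the transient stage holds even with identical local costs. In that case D-SGD needs only $\tilde O(n\tau)$ and $O(n^3\tau^2)$ iterations \cite{unified}, so the correction does harm.

\smallskip
\noindent\textbf{The exponent $3/2$.} The divergent example is a round-robin schedule. Two groups of nodes sit on two rings, and the rings turn against each other. If the groups have different curvatures, the correction variable picks up the spatial derivative of the iterates. On large scales the iterate $x$ and the correction $y$ behave like
\[
\partial_tx=\partial_s^2x-\gamma y,\qquad \partial_ty=\partial_s^2y+L\,\partial_sx .
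\]
A wave of frequency $\varphi$ is damped at rate $\varphi^2$ and amplified at a rate of order $\sqrt{\gamma L\varphi}$. It grows when $\gamma L\gtrsim\varphi^3$, and the lowest frequency is of order $\tau^{-1/2}$. Appendix~\ref{app:wave} proves this for the discrete recursion of every method in the class.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Learning rate & Generally convex & Strongly convex\\
\midrule
D$^2$/Exact-Diffusion, fixed graph \cite{yah} & $1/\tau$ & $O(n^3\tau^2)$ & $\tilde O(n\tau)$\\
D-SGD, time-varying \cite{unified} & $1/\tau$ & $O(n^3\tau^4)$ & $\tilde O(n\tau^2)$\\
\textbf{GT, time-varying (Theorem \ref{thm:upper})} & $1/(\tau M)$ & $O(n^3\tau^4)$ & $\tilde O(n\tau^2)$\\
\textbf{Limit for the class (Theorems \ref{thm:step}, \ref{thm:noise})} & $\tilde O(1/(\tau M))$ & $\Omega(n^3\tau^4)$ & $\tilde\Omega(n\tau^2)$\\
\bottomrule
\end{tabular}
\caption{\small Order of the admissible learning rate, and transient stages. The last row refers to Definition~\ref{def:class}, for large $\tau$ and large $n$ that is a power of two.}
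\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We find the worst-case stability threshold of GT in both $n$ and $\tau$, up to constants. The upper bound also covers directed graphs, random graphs and non-convex costs.
\item We answer the question of \cite{yah} in the negative for a whole class of methods, with matching upper and lower bounds on the transient stage in both convex scenarios.
\item We identify an instability that every method in the class shares. It occurs on undirected graphs, for scalar quadratics whose curvatures differ by a factor of three.
\end{itemize}

\subsection{Related Works}
\noindent\textbf{Fixed networks.} The analysis of stochastic GT in \cite{pu} gives the transient stage $\tilde O(n\tau^3)$ for strongly convex costs. The improvements in \cite{yah,kls,suda} diagonalize a fixed symmetric weight matrix, which cannot be done for a sequence of non-commuting matrices. Recent upper and lower bounds in terms of the spectrum of a fixed matrix appear in \cite{acs}.

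\smallskip
\noindent\textbf{Time-varying networks.} Linear convergence of GT was proved in \cite{diging}. Song et al.\ \cite{song} treat random weight matrices and non-convex costs, with learning rate of order $\tau^{-2}$ and transient stage $O(n^3\tau^6)$. The closest recent work is that of Alghunaim \cite{alg26}, who analyzes stochastic GT under contraction over windows. Non-convex costs are studied in \cite{nc26}. Contraction alone cannot justify learning rates above order $\tau^{-2}$ (Remark~\ref{rem:lazy}), and our improvement comes from laziness. Wang et al.\ \cite{pushpull} prove a different limitation, the loss of linear speedup for Push-Pull with row- and column-stochastic weights.

\smallskip
\noindent\textbf{Methods outside the class.} Our state-space description, with a fixed point that does not depend on the graph, follows Sundararajan, Van Scoy and Lessard \cite{svl}. Our lower bounds do not apply when the coefficients or the period of a method are tuned to the network. Examples are the design in \cite{svl}, multi-round gossip with gradient accumulation \cite{hy}, and $K$-GT \cite{kgt}.

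\smallskip
\noindent\textbf{Techniques.} That GT handles noise poorly when combined with local steps was observed in \cite{kgt}. We turn disagreement into bias with a piecewise quadratic, as in \cite{glasgow}. Potentials that bound the total movement of averaging dynamics appear in \cite{ht}, and the splitting in Lemma~\ref{lem:window} is the $K$-functional method of interpolation theory \cite{bs}. The two equations displayed above are those of Parker's dynamo waves \cite{parker}.

\subsection{Notations}
The matrices $\vx^{(k)},\vg^{(k)},\nabla f(\vx^{(k)})\in\RR^{n\times d}$ have rows $x_i^{(k)}$, $\nabla F(x_i^{(k)};\xi_i^{(k)})$ and $\nabla f_i(x_i^{(k)})$. The noise is $\vs^{(k)}=\vg^{(k)}-\nabla f(\vx^{(k)})$. A bar denotes the average of the rows. We write $J=\frac1n\one\one^T$, $\Pi=I-J$, $\hat\vx=\Pi\vx$, and $\Phi_{k,j}=W_{k-1}\cdots W_j$ with $\Phi_{k,k}=I$. For $\vu\in\RR^{n\times d}$, $\|\vu\|$ is the Frobenius norm, while $\|\vu\|_1$ and $\|\vu\|_\infty$ are the sum and the maximum of the Euclidean norms of the rows. The symbol $\lesssim$ hides absolute constants, and a tilde hides logarithms.

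\section{Preliminaries and Assumptions}
\subsection{Weight Matrices}
\begin{assumption}[\sc Network]\label{ass:W}
Each $W_k$ is nonnegative and doubly stochastic, with diagonal entries at least $1/2$. The sequence may be random, but it is independent of the data samples. There is an integer $\tau\ge1$ such that, for all $k\ge0$ and $u\in\RR^n$,
\[
\EE\big[\|\Pi\Phi_{k+\tau,k}u\|^2\,\big|\,W_0,\dots,W_{k-1}\big]\le\tfrac14\|\Pi u\|^2 .
\]
\end{assumption}
For instance, if $W_k=(I+W_k')/2$ and each $W_k'$ is symmetric and doubly stochastic with spectral gap at least $1-\beta$, one can take $\tau=\lceil2/(1-\beta)\rceil$. In general the individual graphs need not be connected.

\subsection{Bias-Corrected Methods}
GT starts from $\vx^{(0)}=0$ and $\vy^{(0)}=\vg^{(0)}$, and iterates
\begin{equation}\label{eq:gt}
\vx^{(k+1)}=W_k\vx^{(k)}-\gamma W_k^{\ell}\vy^{(k)},\qquad
\vy^{(k+1)}=W_k\vy^{(k)}+\vg^{(k+1)}-\vg^{(k)} .
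\end{equation}
The usual variants correspond to $\ell\in\{0,1,2\}$, and our results hold for each of them.

More generally, let every node store $q$ vectors, the first of which is its iterate. Let $\cA(\lambda)\in\RR^{q\times q}$ and $\cB(\lambda)\in\RR^q$ have polynomial entries, and consider
\begin{equation}\label{eq:class}
\vz^{(k+1)}=\cA(W_k)\vz^{(k)}+\gamma\cB(W_k)\vg^{(k)},\qquad\vz^{(0)}=0,
\end{equation}
where $\vx^{(k)}$ is the first of the $q$ blocks of $\vz^{(k)}$. Write $A_0=\cA(0)$, $A_1=\cA(1)$ and $e_1=(1,0,\dots,0)^T$.

\begin{definition}[\sc Fixed-coefficient bias-corrected method]\label{def:class}
This is a recursion \eqref{eq:class} in which $q$, $\cA$ and $\cB$ do not depend on $\gamma$, $n$, $\tau$ or the horizon, and which has the following properties.
\begin{enumerate}
\item[(M1)] $e_1^TA_1^t\cB(1)=-1$ for all $t\ge0$.
\item[(M2)] $\cB(\lambda)=(\cA(\lambda)-I)b$ for a constant vector $b$ with $e_1^Tb=0$.
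\item[(M3)] All eigenvalues of $A_0$ lie in the open unit disc. So do those of $A_1$, except for the eigenvalue $1$, whose Jordan blocks have size at most two.
\end{enumerate}
The method is called \emph{deadbeat} if all eigenvalues of $A_0$ and $A_1$ belong to $\{0,1\}$.
\end{definition}

Condition (M1) says that the network average performs SGD:
\begin{equation}\label{eq:avg}
\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar g^{(k)} .
\end{equation}
Condition (M2) is the removal of the heterogeneity bias. If the origin is optimal, then $-\gamma b\otimes\nabla f(\mathbf 0)$ is a fixed point of the noiseless recursion for every weight matrix, and all its iterates are optimal. Condition (M3) says that, without gradients, disagreement dies out under exact averaging and an isolated node at most drifts linearly. From (M1) and (M2),
\begin{equation}\label{eq:drift}
e_1^TA_1^tb=-t\qquad(t\ge0).
\end{equation}
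GT, D$^2$/Exact-Diffusion and EXTRA are deadbeat members of the class. They have $q=2$, $b=(0,1)^T$ and, respectively,
\[
\cA(\lambda)=\begin{bmatrix}\lambda&-\lambda^\ell\\0&\lambda\end{bmatrix},\qquad
\begin{bmatrix}2\lambda&-\lambda\\1&0\end{bmatrix},\qquad
\begin{bmatrix}2\lambda&-1\\\lambda&0\end{bmatrix}.
\]
For GT the second block of the state is $\gamma(\vy^{(k)}-\vg^{(k)})$.

\subsection{Assumptions}
\begin{assumption}[\sc Smoothness and noise]\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz. The samples $\xi_i^{(k)}$ are independent, and for every $x$ the gradient $\nabla F(x;\xi_i^{(k)})$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\sc Convexity]\label{ass:c}
Each $f_i$ is $\mu$-strongly convex for some $\mu\ge0$, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.
\end{assumption}
We let $\zeta^2$ be an upper bound on $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$, which involves only the starting point. For $\mu>0$ put $\kappa=L/\mu$. With $\Xi_k=\frac1n\EE\|\hat\vx^{(k)}\|^2$, we measure the error and the disagreement over the second half of a run:
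\[
\cE_T=\frac1T\sum_{k=T}^{2T-1}\big(\EE f(\bar x^{(k)})-f(x^\star)\big),\qquad
\cC_T=\frac1T\sum_{k=T}^{2T-1}\Xi_k .
\]
The \emph{transient stage} of a method is the least $T_0$ such that, for every $T\ge T_0$, some constant learning rate achieves linear speedup on all admissible problems and networks. Linear speedup means $\cE_T=O(1/\sqrt{nT})$ if $\mu=0$, and $\cE_T=O(\ln(nT)/(nT))$ if $\mu>0$. As in \cite{yah}, the parameters $L,\mu,\sigma,R,\zeta$ are treated as constants here.

\section{Fundamental Estimates}
The correction in GT is driven by the movement of the iterates. Lazy averaging cannot move them far without reducing their disagreement.

\begin{lemma}[\sc Total movement]\label{lem:move}
Let $\vu^{(k+1)}=W_k\vu^{(k)}$ with arbitrary lazy doubly stochastic matrices. Then
\[
\sum_{k\ge0}\|\vu^{(k+1)}-\vu^{(k)}\|^2\le\|\vu^{(0)}\|^2,\qquad
\sum_{k\ge0}\|\vu^{(k+1)}-\vu^{(k)}\|_1\le(n-1)\|\vu^{(0)}\|_1 .
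\]
(Proof is in Appendix~\ref{app:move}.)
\end{lemma}

These two inequalities produce the two branches of $M$ in \eqref{eq:M}.

\begin{lemma}[\sc Response over a window]\label{lem:window}
Let the $W_k$ be lazy and doubly stochastic, and let $G$ act on row $i$ by an $L$-Lipschitz map $G_i$. Let $\vu^{(0)}=\vv^{(0)}$ and $\vu^{(k+1)}=W_k\vu^{(k)}+\vv^{(k+1)}$. For $K\le\tau$,
\[
\Big\|\sum_{k=0}^{K-1}\Phi_{K,k+1}\big(G(\vu^{(k+1)})-G(\vu^{(k)})\big)\Big\|\le2LM\sum_{j=0}^{K}\|\vv^{(j)}\| .
\]
(Proof is in Appendix~\ref{app:window}.)
\end{lemma}

The noise stored in the tracker stays bounded however slowly the network mixes.

\begin{lemma}[\sc Noise in the tracker]\label{lem:noise}
Under Assumptions \ref{ass:W} and \ref{ass:f}, let $\vw^{(0)}=\vs^{(0)}$ and $\vw^{(k+1)}=W_k\vw^{(k)}+\vs^{(k+1)}-\vs^{(k)}$. Then $\EE\|\vw^{(k)}\|^2\le2n\sigma^2$ for all $k$. (Proof is in Appendix~\ref{app:tracker}.)
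\end{lemma}

\section{Convergence Results for Gradient Tracking}
\begin{lemma}[\sc Ergodic consensus]\label{lem:cons}
Let Assumptions \ref{ass:W} and \ref{ass:f} hold and let $\gamma\le1/(100L\tau M)$. Let $h_0,\dots,h_{K-1}>0$ satisfy $h_{k+1}\le e^{1/(2\tau)}h_k$. Then the iterates of \eqref{eq:gt} satisfy
\[
\sum_{k<K}h_k\Xi_k\le108\gamma^2\tau^2\Big(13\tau h_0\zeta^2+\sum_{k<K}h_k\big(2\sigma^2+\EE\|\nabla f(\bar x^{(k)})\|^2\big)\Big).
\]
(Proof is in Appendix~\ref{app:cons}.)
\end{lemma}

\begin{theorem}[\sc Convergence property]\label{thm:upper}
Under Assumptions \ref{ass:W}--\ref{ass:c}, GT with $0<\gamma\le1/(100L\tau M)$ satisfies
\begin{equation}\label{eq:upper}
\cE_T+L\cC_T\lesssim\Big(\frac{R^2}{\gamma T}+\frac{L\gamma^2\tau^3\zeta^2}{T}\Big)e^{-\gamma\mu T/2}+\frac{\gamma\sigma^2}{n}+L\gamma^2\tau^2\sigma^2 .
\end{equation}
If Assumption \ref{ass:c} is replaced by $f(0)-\inf f\le\Delta$, then
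\begin{equation}\label{eq:nc}
\frac1T\sum_{k<T}\EE\|\nabla f(\bar x^{(k)})\|^2\lesssim\frac{\Delta}{\gamma T}+\frac{L^2\gamma^2\tau^3\zeta^2}{T}+\frac{L\gamma\sigma^2}{n}+L^2\gamma^2\tau^2\sigma^2 .
\end{equation}
(Proof is in Appendix~\ref{app:upper}.)
\end{theorem}

With exact gradients and $\mu>0$, GT therefore reaches accuracy $\epsilon$ in $O(\kappa\tau M\ln(1/\epsilon))$ iterations.

\begin{corollary}[\sc Transient stage]\label{cor:upper}
Under Assumptions \ref{ass:W}--\ref{ass:c}, the transient stage of GT is $O(n^3\tau^4)$ if $\mu=0$, and $\tilde O(n\tau^2)$ if $\mu>0$.
\end{corollary}
\begin{proof}
For $\mu=0$, take $\gamma=\min\{1/(100L\tau M),\sqrt{n/T},(\tau^2T)^{-1/3}\}$. Then \eqref{eq:upper} gives
\[
\cE_T=O\big((nT)^{-1/2}+(\tau/T)^{2/3}+\tau M/T\big).
\]
The first term dominates for $T\ge n^3\tau^4$. For $\mu>0$, take $\gamma=2\ln(nT)/(\mu T)$, which is admissible once $T\ge200\kappa\tau M\ln(nT)$. Then $\cE_T=O(\ln(nT)/(nT)+\tau^2\ln^2(nT)/T^2)$, and the first term dominates for $T\ge n\tau^2\ln(nT)$.
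\end{proof}

\begin{remark}[\sc Laziness cannot simply be dropped]\label{rem:lazy}
Take two nodes with $f_i(x)=Lx^2/2$, a fixed matrix with second eigenvalue $-\beta$, and $\ell=0$. The disagreement has characteristic polynomial $(z+\beta)^2+\gamma L(z-1)$. This has a root below $-1$ as soon as $\gamma L>(1-\beta)^2/2$.
\end{remark}

\section{Lower Bounds for Fixed-Coefficient Methods}
In this section and in its proofs, the constants $c,C>0$ depend only on the method. All networks used here are deterministic and have symmetric weight matrices.

\subsection{Learning Rate}
\begin{theorem}[\sc Stability threshold]\label{thm:step}
Fix a method as in Definition~\ref{def:class}. Put $M'=M$ if it is deadbeat, and $M'=\min\{n,\sqrt{\tau/\ln\tau}\}$ otherwise. For every $\tau\ge C$ and every power of two $n\ge C$, there is a network satisfying Assumption~\ref{ass:W} on which the following hold with exact gradients.
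\begin{enumerate}
\item[(a)] For every $\gamma\ge C/(L\tau M')$ there are scalar, strongly convex, $L$-smooth quadratics, with curvatures within a factor of three of each other, for which $\limsup_k\|\hat\vx^{(k)}\|^{1/k}>1$.
\item[(b)] If $\kappa\ge C\tau/M'^2$, there is a single family of $\mu$-strongly convex, $L$-smooth quadratics for which every $\gamma>0$ gives
\[
\limsup_{k\to\infty}\ \max_i\|x_i^{(k)}-x^\star\|^{1/k}\ge1-\frac{C}{\kappa\tau M'} .
\]
\end{enumerate}
(Proof is in Appendix~\ref{app:wave}.)
\end{theorem}

When $n\ge\sqrt\tau$ and $\kappa\ge C$, the worst-case linear rate of optimally tuned GT is thus $1-\Theta(1/(\kappa\tau^{3/2}))$.

\begin{remark}[\sc Uniformly connected graphs]
Suppose that any $B$ consecutive graphs have a connected union, and that the nonzero weights are bounded below by a constant. Then $\tau=O(Bn^2)$ by \cite{noot}. With lazy weights, GT therefore tolerates $\gamma\asymp1/(LBn^3)$ and needs $O(\kappa Bn^3\ln(1/\epsilon))$ iterations. The original bound in \cite{diging} is $O(\kappa^{1.5}B^3n^{4.5}\ln(1/\epsilon))$. For $B\ge3$ and large even $n$, Lemma~\ref{lem:wave} with $m=n/2$ and $Q=B-1$ shows that the order $1/(LBn^3)$ cannot be improved.
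\end{remark}

\begin{remark}[\sc EXTRA and D$^2$/Exact-Diffusion]
These two methods do not even attain the threshold. On two nodes, let the second eigenvalue of $W_k$ cycle through $0,0.9,0.9$. For both methods $\cA(0.9)^2\cA(0)$ has the eigenvalue $-1.62$. By continuity, both recursions are unstable on identical quadratics for all sufficiently small learning rates.
\end{remark}

\subsection{Transient Stage}
A method with fixed coefficients learns its correction within a bounded number of well-mixed iterations, and so from a bounded number of samples. If mixing then stops, the error in that correction acts like data heterogeneity of size $\sigma$.

\begin{theorem}[\sc Noise lower bound]\label{thm:noise}
Fix a method as in Definition~\ref{def:class}. Let $n$ be even, $\tau\ge4(q+1)$, $0<\mu\le L/6$ and $\sigma,R>0$. There are a network and a problem in $\RR^3$ with $f_1=\dots=f_n$, satisfying Assumptions \ref{ass:W}--\ref{ass:c}, such that for all $\gamma>0$ and $T\ge4\tau$,
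\[
\cE_T\ge c\min\Big\{\frac{L\sigma^2\tau^2}{\mu^2T^2},\ \mu R^2,\ \frac{\sigma^2}{L}\Big\}.
\]
(Proof is in Appendix~\ref{app:noise}.)
\end{theorem}

This bound concerns the network average, so a final round of exact averaging does not remove it.

\begin{corollary}[\sc Optimal transient stage]
Let $n$ be even and $\tau\ge C$. Every method in Definition~\ref{def:class} has transient stage $\Omega(n^3\tau^4)$ if $\mu=0$, and $\tilde\Omega(n\tau^2)$ if $0<\mu\le L/6$. GT attains both orders, the second up to logarithms.
\end{corollary}
\begin{proof}
For fixed $\mu>0$, Theorem~\ref{thm:noise} gives $\cE_T=\Omega(\tau^2/T^2)$, so linear speedup requires $T\ln(nT)=\Omega(n\tau^2)$. In the generally convex scenario, apply the theorem with strong convexity parameter $\frac L6(\tau/T)^{2/3}$. This gives $\cE_T=\Omega((\tau/T)^{2/3})$, which is $O(1/\sqrt{nT})$ only if $T=\Omega(n^3\tau^4)$. The last claim is Corollary~\ref{cor:upper}.
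\end{proof}

\section{Conclusion and Discussion}
Over lazy time-varying networks, fixed-coefficient bias correction does not improve on the worst-case transient stage of D-SGD. Within this class GT is optimal up to logarithms, and its stability threshold is of order $1/(L\tau\min\{n,\sqrt\tau\})$. To recover the gain found in \cite{yah}, a method has to leave the class, for example by averaging its correction over a period that grows with $\tau$.

Two questions remain. Our hard networks mix over windows and are not connected at every iteration, so we do not know the limits of the class when each $W_k$ has spectral gap at least $1/\tau$. Our lower bounds also assume a constant learning rate, and we have not treated schedules.

\appendix
\section{The Fundamental Estimates}
\subsection{Proof of Lemma \ref{lem:move}}\label{app:move}
A lazy matrix has the form $W=(I+S)/2$ with $S$ doubly stochastic. The parallelogram law gives
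\begin{equation}\label{eq:firm}
\|W\vu\|^2+\|\vu-W\vu\|^2=\tfrac12\big(\|\vu\|^2+\|S\vu\|^2\big)\le\|\vu\|^2 ,
\end{equation}
and the first claim follows by telescoping.

For the second claim, first let $d=1$ and put $\Psi(u)=\sum_{i<j}|u_i-u_j|$. Since $0\le\Psi(u)\le(n-1)\|u\|_1$, it suffices to prove
\begin{equation}\label{eq:gini}
\Psi(Wu)+\|u-Wu\|_1\le\Psi(u).
\end{equation}
The left side is convex in $S$. By Birkhoff's theorem we may therefore assume that $v=Su$ is a permutation of $u$. Then $\Psi(v)=\Psi(u)$, and so
\begin{equation}\label{eq:disc}
\Psi(u)-\Psi\Big(\frac{u+v}{2}\Big)=\sum_{(i,j):\,u_i<u_j,\ v_i>v_j}\min\{u_j-u_i,\ v_i-v_j\}.
\end{equation}
For $t\in\RR$, the sets $\{i:u_i\le t<v_i\}$ and $\{j:v_j\le t<u_j\}$ have the same size $N_t$. If $i$ is in the first set and $j$ is in the second, then $t\in[u_i,u_j)\cap[v_j,v_i)$. Hence \eqref{eq:disc} is at least
\[
\int N_t^2\,dt\ge\int N_t\,dt=\tfrac12\|u-v\|_1=\|u-Wu\|_1 .
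\]
This proves \eqref{eq:gini}. For general $d$, apply the scalar result to $\vu^{(k)}\omega$ and average over unit vectors $\omega\in\RR^d$. The average of $|\langle z,\omega\rangle|$ is a fixed multiple of $\|z\|$. \qed

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
Let $D$ be the sum to be bounded. We have $\|D\|\le L\sum_k\|\vu^{(k+1)}-\vu^{(k)}\|$. The trajectory is the sum of the responses to the individual inputs $\vv^{(j)}$. By Lemma~\ref{lem:move} and the Cauchy--Schwarz inequality, each response has length at most $(1+\sqrt\tau)\|\vv^{(j)}\|$, including its initial jump. This proves the bound with $\sqrt\tau$ in place of $M$.

For the bound with $n$, fix $r\in\{1,\dots,n\}$ and let $\|\cdot\|_{(r)}$ be the sum of the $r$ largest row norms. Clip the rows of $\vv^{(j)}$ at its $r$th largest row norm. Call the clipped matrix $\vv_2^{(j)}$ and the remainder $\vv_1^{(j)}$, so that
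\[
\|\vv_1^{(j)}\|_1+r\|\vv_2^{(j)}\|_\infty=\|\vv^{(j)}\|_{(r)} .
\]
Let $\vu=\vu_1+\vu_2$ be the corresponding trajectories. Let $D_1$ be the sum $D$ formed with $\vu_1$ in place of $\vu$. Doubly stochastic matrices do not increase $\|\cdot\|_1$ or $\|\cdot\|_\infty$, so Lemma~\ref{lem:move} gives
\[
\|D_1\|_1\le L\sum_k\|\vu_1^{(k+1)}-\vu_1^{(k)}\|_1\le nL\sum_j\|\vv_1^{(j)}\|_1 .
\]
Next put $\psi_k=G(\vu^{(k)})-G(\vu_1^{(k)})$, which satisfies $\|\psi_k\|_\infty\le L\sum_j\|\vv_2^{(j)}\|_\infty$. Summation by parts gives
\[
D-D_1=\psi_K-\Phi_{K,0}\psi_0+\sum_{k<K}(\Phi_{K,k}-\Phi_{K,k+1})\psi_k .
\]
As $k$ decreases from $K$, each row of $\Phi_{K,k}$ starts at a coordinate vector and evolves under the lazy matrices $W_k^T$. By Lemma~\ref{lem:move}, its total $\ell_1$ movement is at most $n-1$. Thus $\|D-D_1\|_\infty\le(n+1)L\sum_j\|\vv_2^{(j)}\|_\infty$, and
\[
\|D\|_{(r)}\le\|D_1\|_1+r\|D-D_1\|_\infty\le(n+1)L\sum_j\|\vv^{(j)}\|_{(r)} .
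\]
This holds for every $r$. So the vector of row norms of $D$ is weakly majorized by $(n+1)L$ times the sum over $j$ of the decreasingly sorted row norms of $\vv^{(j)}$. The Euclidean norm respects weak majorization of nonnegative vectors. The triangle inequality now gives $\|D\|\le(n+1)L\sum_j\|\vv^{(j)}\|$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:tracker}
Condition on the whole sequence of weight matrices. By induction,
\[
\vw^{(k)}=\vs^{(k)}-\sum_{j<k}\Phi_{k,j+1}(I-W_j)\vs^{(j)} .
\]
The noise vectors of different nodes or different iterations are uncorrelated. Therefore
\[
\EE\|\vw^{(k)}\|^2\le n\sigma^2+\sigma^2\sum_{j<k}\|\Phi_{k,j+1}(I-W_j)\|_F^2 .
\]
Apply \eqref{eq:firm} for $W_j^T$ to $\Phi_{k,j+1}^T$. It shows that the $j$th summand is at most $\|\Phi_{k,j+1}\|_F^2-\|\Phi_{k,j}\|_F^2$. The sum telescopes to at most $n$. \qed

\section{Convergence Analysis for Gradient Tracking}
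\subsection{Proof of Lemma \ref{lem:cons}}\label{app:cons}
The sequence $\vy^{(k)}-\vw^{(k)}$ obeys the tracking recursion with $\nabla f(\vx^{(k)})$ in place of $\vg^{(k)}$. With $\vp^{(k)}=\Pi(\vy^{(k)}-\vw^{(k)})$, it follows that
\begin{equation}\label{eq:split}
\vy^{(k)}=\vp^{(k)}+\vw^{(k)}+J\nabla f(\vx^{(k)}),\qquad
\|J\nabla f(\vx^{(k)})\|\le\sqrt n\|\nabla f(\bar x^{(k)})\|+L\|\hat\vx^{(k)}\| .
\end{equation}
Unroll the recursions from $k'=\max\{k-\tau,0\}$. Apply Lemma~\ref{lem:window} to the iterates shifted by $\bar x^{(k')}$, with $G_i(u)=\nabla f_i(\bar x^{(k')}+u)$. Terms with a negative time index are read as zero. Since $\hat\vx^{(0)}=0$ and $\|\vp^{(0)}\|\le\sqrt n\zeta$, we obtain
\begin{align*}
\|\hat\vx^{(k)}\|&\le\|\Phi_{k,k-\tau}\hat\vx^{(k-\tau)}\|+\gamma\sum_{j=1}^\tau\|\vy^{(k-j)}\|,\\
\|\vp^{(k)}\|&\le\|\Phi_{k,k-\tau}\vp^{(k-\tau)}\|+\sqrt n\zeta\,1_{\{k<\tau\}}+2LM\Big(\|\hat\vx^{(k-\tau)}\|+\gamma\sum_{j=1}^\tau\|\vy^{(k-j)}\|\Big).
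\end{align*}
Define $\tn{\vu}^2=\sum_{k<K}h_k\EE\|\vu^{(k)}\|^2$, which is finite for all sequences here. A delay of at most $\tau$ steps multiplies this norm by at most $\rho=e^{1/4}$. By Assumption~\ref{ass:W}, the first terms on the right have norms at most $\frac\rho2\tn{\hat\vx}$ and $\frac\rho2\tn{\vp}$. As $\rho/(1-\rho/2)\le3.6$,
\[
\tn{\hat\vx}\le3.6\gamma\tau\tn{\vy},\qquad
\tn{\vp}\le3.6\sqrt{n\tau h_0}\,\zeta+34\gamma L\tau M\tn{\vy}.
\]
Let $H=\sum_{k<K}h_k$. Inserting these bounds and Lemma~\ref{lem:noise} into \eqref{eq:split} yields
\[
(1-0.34-0.036)\tn{\vy}\le\sqrt n\big(3.6\sqrt{\tau h_0}\,\zeta+\sqrt{2H}\,\sigma+\tn{\nabla f(\bar x)}\big).
\]
Hence $\tn{\hat\vx}$ is at most $6\gamma\tau$ times the right side. Squaring proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $r_k=\EE\|\bar x^{(k)}-x^\star\|^2$ and $B_k=\EE f(\bar x^{(k)})-f(x^\star)$. We use the descent inequality of \cite[Appendices C.1 and D.1]{yah}. It requires only \eqref{eq:avg}, Assumptions \ref{ass:f} and \ref{ass:c}, and $\gamma\le1/(4L)$, and it states that
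\[
r_{k+1}\le\Big(1-\frac{\gamma\mu}2\Big)r_k-\gamma B_k+\frac{5L\gamma}{2}\Xi_k+\frac{\gamma^2\sigma^2}{n}.
\]
Take $K=2T$ and $h_k=(1-\gamma\mu/2)^{\max\{T-k,0\}}$. These weights are admissible in Lemma~\ref{lem:cons}. They satisfy $(1-\gamma\mu/2)h_{k+1}\le h_k$, $h_0\le e^{-\gamma\mu T/2}$ and $\sum_kh_k\le2T$. Summing gives
\[
\sum_kh_kB_k\le\frac{h_0R^2}{\gamma}+\frac{2T\gamma\sigma^2}{n}+\frac{5L}2\sum_kh_k\Xi_k .
\]
Since $\EE\|\nabla f(\bar x^{(k)})\|^2\le2LB_k$, Lemma~\ref{lem:cons} gives
\[
L\sum_kh_k\Xi_k\le108L\gamma^2\tau^2(13\tau h_0\zeta^2+4T\sigma^2)+0.022\sum_kh_kB_k .
\]
Combine the two inequalities, discard the terms with $k<T$, and divide by $T$. This proves \eqref{eq:upper}.

Without convexity, smoothness and \eqref{eq:avg} give, for $\gamma\le1/L$,
\[
\EE f(\bar x^{(k+1)})\le\EE f(\bar x^{(k)})-\frac\gamma2\EE\|\nabla f(\bar x^{(k)})\|^2+\frac{\gamma L^2}{2}\Xi_k+\frac{L\gamma^2\sigma^2}{2n}.
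\]
Sum over $k<T$ and apply Lemma~\ref{lem:cons} with $h_k=1$. Its gradient term is absorbed because $108\gamma^2L^2\tau^2<1/2$. This proves \eqref{eq:nc}. \qed

\section{Proof of Theorem \ref{thm:step}}\label{app:wave}
\subsection{The network and the costs}
Let $m\ge3$ with $2m$ dividing $n$, and let $Q\ge1$. Split the nodes into $2m$ groups of equal size, named $P_l$ and $P_l'$ for $l\in\mathbb Z_m$. Phase $r=0,1,\dots$ consists of the iterations $rQ\le k<(r+1)Q$. During phase $r$, group $P_l$ is paired with $P'_{l+r}$. Each node gives weight $1/2$ to itself and spreads weight $1/2$ evenly over the paired group.

For $\theta>0$, the costs are $f_i(x)=\frac12\theta_ix^2+c_ix$. We set $\theta_i=3\theta/2$ on the groups $P_l$ and $\theta_i=\theta/2$ on the groups $P_l'$. We set $c_i=1$ on $P_0\cup P_0'$ and $c_i=0$ elsewhere. Let $\Theta=\mathrm{diag}(\theta_i)$.

For $\varphi=\pi j/m$ with $0\le j<m$, consider the vectors that equal $y\,e^{2\ii\varphi l}$ on $P_l$ and $y'e^{2\ii\varphi l}$ on $P_l'$. They form a plane that is invariant under the symmetric matrices $W_k$ and $\Theta$. In the coordinates $(y,y')$, put
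\[
u_r=(e^{\ii\varphi r},e^{-\ii\varphi r}),\qquad v_r=(e^{\ii\varphi r},-e^{-\ii\varphi r}).
\]
During phase $r$ we have $W_ku_r=u_r$ and $W_kv_r=0$. Moreover,
\begin{equation}\label{eq:frame}
\begin{aligned}
\Theta u_r&=\theta(u_r+\tfrac12v_r),&\qquad u_r&=\cos\varphi\,u_{r+1}-\ii\sin\varphi\,v_{r+1},\\
\Theta v_r&=\theta(v_r+\tfrac12u_r),&\qquad v_r&=\cos\varphi\,v_{r+1}-\ii\sin\varphi\,u_{r+1}.
\end{aligned}
\end{equation}
Any $Qm^2$ consecutive iterations meet at least $m^2$ phases. They therefore contract each plane with $j\ne0$ by a factor at most $\cos(\pi/m)^{m^2-1}\le1/2$. In the plane $j=0$ one step removes the disagreement. On vectors that sum to zero in every group, $W_k=I/2$. Thus Assumption~\ref{ass:W} holds for every $\tau\ge Qm^2$.

\subsection{A growing wave}
By (M3) we can write $\mathbb C^q=\cX\oplus\cY\oplus\cZ$, where $\cX=\ker(A_1-I)$, $\cX\oplus\cY=\ker(A_1-I)^2$, and $\cZ$ is the invariant subspace of the remaining eigenvalues of $A_1$. Let $\cN:\cY\to\cX$ be the restriction of $A_1-I$, and let $b_\cY$ be the component of $b$ in $\cY$. Dividing \eqref{eq:drift} by $t$ and letting $t\to\infty$ gives
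\begin{equation}\label{eq:Nb}
e_1^T\cN b_\cY=-1 .
\end{equation}

\begin{lemma}\label{lem:wave}
There is $\varphi_0\in(0,1)$, depending only on the method, with the following property. Suppose that $\varphi=\pi j/m\le\varphi_0$ for an integer $j\ge1$, and that, in operator norm,
\begin{equation}\label{eq:hyp}
Q\big(\|A_0^Q\|+\|A_1^Q|_\cZ\|\big)\le\varphi^3,\qquad\delta:=\gamma\theta Q/\varphi^3\in[4,32].
\end{equation}
Then $\|\hat\vx^{(rQ)}\|$ grows exponentially in $r$.
\end{lemma}

\begin{proof}
All constants in $O(\cdot)$ depend only on the method. In particular they do not depend on $Q$. We decrease $\varphi_0$ as needed.

By (M2), the variable $\eta^{(k)}=\vz^{(k)}+\gamma b\otimes\vg^{(k)}$ has first block $\vx^{(k)}$ and satisfies
\[
\eta^{(k+1)}=\cA(W_k)\eta^{(k)}+\gamma b\otimes\Theta(\vx^{(k+1)}-\vx^{(k)}).
\]
After $t$ steps of phase $r$, write its component in the plane of $\varphi$ as $U_t\otimes u_r+V_t\otimes v_r$. With $a=\gamma\theta$, \eqref{eq:frame} gives
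\begin{equation}\label{eq:UV}
U_{t+1}=A_1U_t+a(\Delta_t+\tfrac12\Delta_t')b,\qquad
V_{t+1}=A_0V_t+a(\Delta_t'+\tfrac12\Delta_t)b .
\end{equation}
Here $\Delta_t=e_1^T(U_{t+1}-U_t)=e_1^T(A_1-I)U_t$ and $\Delta_t'=e_1^T(V_{t+1}-V_t)=e_1^T(A_0-I)V_t$.

\smallskip
\emph{Step 1: one phase.} Write $U_t=X_t+Y_t/Q+Z_t$ with $X_t\in\cX$, $Y_t\in\cY$ and $Z_t\in\cZ$. Put
\[
S=|Y_0|+|Z_0|+|V_0|,\qquad\Sigma=\sum_{t<Q}(|\Delta_t|+|\Delta_t'|).
\]
The powers of $A_0$ and of $A_1|_\cZ$ are summable, and $(A_1-I)A_1^t(X_0+Y_0/Q)=\cN Y_0/Q$. So the initial state contributes $O(S)$ to $\Sigma$. A unit input along $b$ in either equation contributes $O(Q)$. Hence $\Sigma=O(S)+O(aQ\Sigma)$. Since $aQ=\delta\varphi^3$ is small, $\Sigma=O(S)$, and the inputs in \eqref{eq:UV} have total size $O(aS)$. Together with \eqref{eq:hyp}, this gives
\begin{equation}\label{eq:phase1}
X_Q=X_0+\cN Y_0+O(\varphi^3S),\qquad Y_Q=Y_0+O(\varphi^3S),\qquad Q(|Z_Q|+|V_Q|)=O(\varphi^3S).
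\end{equation}
The inputs to the $\cY$ component telescope. Using \eqref{eq:phase1},
\begin{align}
Y_Q&=Y_0+\delta\varphi^3\,e_1^T\big[(U_Q-U_0)+\tfrac12(V_Q-V_0)\big]b_\cY\nonumber\\
&=Y_0-\tfrac12\delta\varphi^3(e_1^TV_0)b_\cY+O\big(\varphi^3(|Y_0|+|Z_0|)+\varphi^6S\big).\label{eq:phase2}
\end{align}

\emph{Step 2: from one phase to the next.} Let $(X,Y,Z,V)$ be the state at the end of a phase, and put $\alpha=(X,\,Y/(\sqrt\delta\varphi^2))\in\cX\times\cY$. Suppose that
\begin{equation}\label{eq:cone}
Q(|Z|+|V|)\le\varphi^{7/2}|\alpha| ,
\end{equation}
and normalize $|\alpha|=1$. By \eqref{eq:frame}, the next phase starts from $U_0=\cos\varphi\,U-\ii\sin\varphi\,V$ and $V_0=\cos\varphi\,V-\ii\sin\varphi\,U$. Thus
\[
X_0=\cos\varphi\,X+O(\varphi^{9/2}),\quad Y_0=\cos\varphi\,Y+O(\varphi^{9/2}),\quad Z_0=O(\varphi^{7/2}),\quad V_0=-\ii\varphi X+O(\varphi^3).
\]
In particular $Y_0=O(\varphi^2)$ and $S=O(\varphi)$. By \eqref{eq:phase1} and \eqref{eq:phase2}, this phase ends at
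\[
X^+=\cos\varphi\,X+\cN Y+O(\varphi^4),\qquad
Y^+=\cos\varphi\,Y+\tfrac{\ii}2\delta\varphi^4(e_1^TX)b_\cY+O(\varphi^{9/2}),
\]
with $Q(|Z^+|+|V^+|)=O(\varphi^4)$. So \eqref{eq:cone} holds again, and
\begin{equation}\label{eq:reduced}
\alpha^+=\alpha+\varphi^2\big(\sqrt\delta\,\Gamma-\tfrac12I\big)\alpha+O(\varphi^{5/2}|\alpha|),\qquad
\Gamma(x,y)=\big(\cN y,\ \tfrac{\ii}2(e_1^Tx)b_\cY\big).
\end{equation}

\emph{Step 3: the first phase.} The choice of the $c_i$ makes $U_0$ a nonzero multiple of $b$, and $V_0=0$. By linearity take $U_0=b$, so that $Y_0=Qb_\cY$ and $S=O(Q)$. By \eqref{eq:phase1}, phase $0$ ends with
\[
\alpha=\frac{Q}{\sqrt\delta\varphi^2}\big[(0,b_\cY)+O(\varphi^2)\big],\qquad Q(|Z|+|V|)=O(\varphi^3Q).
\]
Hence \eqref{eq:cone} holds, and \eqref{eq:reduced} applies to all later phases.

\smallskip
\emph{Step 4: growth.} The map $\Gamma^2$ has two diagonal blocks of rank one, each with trace $-\ii/2$ by \eqref{eq:Nb}. The nonzero eigenvalues of $\Gamma$ are therefore $\pm\omega$ with $\omega=(1-\ii)/2$. They are simple, with eigenvectors $w_\pm=(\cN b_\cY,\pm\omega b_\cY)$.

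Write $\alpha=\alpha_1w_++\alpha_2$, where $\alpha_2$ lies in the invariant subspace of the eigenvalues $-\omega$ and $0$. On that subspace choose an inner product such that $\mathrm{Re}\langle\Gamma\alpha_2,\alpha_2\rangle\le|\alpha_2|^2/24$. Since $2\le\sqrt\delta\le6$, \eqref{eq:reduced} gives
\[
|\alpha_1^+|\ge(1+\varphi^2/2)|\alpha_1|-O(\varphi^{5/2}|\alpha|),\qquad
|\alpha_2^+|\le|\alpha_2|+O(\varphi^{5/2}|\alpha|).
\]
We have $(0,b_\cY)=(w_+-w_-)/(2\omega)$. By Step 3, the ratio $\varrho=|\alpha_2|/|\alpha_1|$ thus starts below a constant $\varrho_0\ge1$ that depends only on the method. As long as $\varrho\le\varrho_0$,
\[
|\alpha_1^+|\ge(1+\varphi^2/4)|\alpha_1|,\qquad\varrho^+\le\frac{\varrho+O(\varphi^{5/2})}{1+\varphi^2/4}.
\]
So $\varrho\le\varrho_0$ in every phase, $|\alpha_1|$ grows exponentially, and $\limsup\varrho=O(\sqrt\varphi)$. By \eqref{eq:Nb} and \eqref{eq:cone}, eventually $e_1^TU=-\alpha_1(1+O(\sqrt\varphi))$. This is the coefficient of the iterate along a vector orthogonal to $\one$, which proves the lemma.
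\end{proof}

\subsection{Choice of parameters}
Choose an integer $Q_0\ge1$ such that $Q(\|A_0^Q\|+\|A_1^Q|_\cZ\|)\le\tau^{-3/2}$ for all $Q\ge Q_0$. We take $Q_0=q$ for a deadbeat method, and $Q_0$ of order $\ln\tau$ otherwise. Let $m$ be the largest power of two not exceeding $\min\{n/2,\sqrt{\tau/Q_0}\}$, and let $Q=\lfloor\tau/m^2\rfloor$. Then
\[
m\ge cM',\qquad Q\ge Q_0,\qquad\tau/2\le Qm^2\le\tau .
\]
For large $n$ and $\tau$ we also have $m\ge2\pi/\varphi_0$. The first condition in \eqref{eq:hyp} holds for every $j\ge1$, since $m\le\sqrt\tau$. The method therefore diverges whenever
\begin{equation}\label{eq:range}
4(\pi/m)^3\le\gamma\theta Q\le4\varphi_0^3 .
\end{equation}
Indeed, the largest $j$ with $4(\pi j/m)^3\le\gamma\theta Q$ then satisfies the hypotheses of Lemma~\ref{lem:wave}. Put $\gamma_1=6\pi^3/(LQm^3)\le C/(L\tau M')$.

For (a), take $\theta=4\pi^3/(\gamma Qm^3)$. If $\gamma\ge\gamma_1$, then $3\theta/2\le L$, so the costs are $L$-smooth.

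For (b), use a separable problem. It has one coordinate of the above kind for each $\theta=\frac23L2^{-l}\ge2\mu$, $l=0,1,\dots$. It has two more coordinates, in which all nodes have the costs $\frac L2(x-1)^2$ and $\frac\mu2(x-1)^2$. By \eqref{eq:avg}, the first of these two diverges if $\gamma>2/L$. If $\gamma<\gamma_1$, the second converges at the rate $1-\gamma\mu\ge1-\gamma_1\mu$.

It remains to treat $\gamma_1\le\gamma\le2/L$. The largest $\theta$ satisfies the left inequality in \eqref{eq:range}. The smallest is below $4\mu$, so it gives $\gamma\theta Q\le8Q/\kappa\le4\varphi_0^3$ by the hypothesis on $\kappa$. Consecutive values of $\theta$ differ by a factor of two, while the ends of \eqref{eq:range} differ by a factor of at least eight. Some coordinate therefore satisfies \eqref{eq:range} and diverges. \qed

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Fix a perfect matching of the nodes, and let $P$ average each matched pair. The network has period $\tau$. Each period consists of one step with $(I+J)/2$, then $q$ steps with $P$, and then idle steps with $I$. Assumption~\ref{ass:W} holds. Every node has the cost
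\[
f(x)=\phi(x_1)+\frac\mu2\Big(x_2-\frac R{\sqrt2}\Big)^2+\frac L2\Big(x_3-\frac R{\sqrt2}\Big)^2,\qquad
\phi(0)=0,\quad\phi'(t)=\frac L6(2t+|t|).
\]
The slopes of $\phi'$ are $L/6$ and $L/2$. The noise is additive and acts on the first coordinate only. Its density is proportional to $e^{-\sqrt2|s|/\sigma}$, so its variance is $\sigma^2$.

By \eqref{eq:avg}, the second coordinate gives $\cE_T\ge\mu R^2/16$ if $\gamma\le1/(4\mu T)$. The third gives $\cE_T\ge LR^2/4$ if $\gamma>2/L$. From now on assume $1/(4\mu T)<\gamma\le2/L$ and consider only the first coordinate. Put $a=\gamma L/2$, so that $a\le1$ and $aT\ge3/4$.

\smallskip
\emph{Step 1: the local iterates spread out.} Call $k$ \emph{good} if $k\bmod\tau\ge\tau/2$. A good time is preceded by $q$ matching steps and then $t\ge\tau/4$ idle steps. We claim that for every good $k$ and every node $i$,
\begin{equation}\label{eq:spread}
\EE|x_i^{(k)}|\ge c\gamma\sigma\min\{\tau,1/a\}.
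\end{equation}
By (M2) and (M3), $b=(A_0-I)^{-1}\cB(0)$. By the Cayley--Hamilton theorem, there are numbers $\nu_0,\dots,\nu_{q-1}$ such that the recursion $z_{l+1}=A_0z_l+\cB(0)\nu_l$ leads from $z_0=0$ to $z_q=b$.

Let $i'$ be the partner of $i$. Construct a second run by changing only the noise of $i$ and $i'$ during those $q$ matching steps. At the $l$th of these steps, replace the noise $s$ of a node with original iterate $x$ by
\[
\tilde s=s\pm\sigma\nu_l-\big[\phi'(x\pm\gamma\sigma e_1^Tz_l)-\phi'(x)\big],
\]
with the upper sign at $i$ and the lower sign at $i'$. The matrix $P$ annihilates vectors that take opposite values on the pair and vanish elsewhere. By induction, the stochastic gradients of the two runs differ by $\pm\sigma\nu_l$, and their states differ by $\pm\gamma\sigma z_l$. After the matching steps, the two states of node $i$ differ by $\gamma\sigma b$.

Let $o_l$ be the difference between the two iterates of node $i$ after $l$ idle steps. By (M1) and \eqref{eq:drift}, we have $o_0=0$ and $o_{l+1}=(1-a_l)o_l-\gamma\sigma$ for some $a_l\in[0,a]$. Therefore
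\begin{equation}\label{eq:gap}
|\tilde x_i^{(k)}-x_i^{(k)}|\ge\gamma\sigma\sum_{l<t}(1-a)^l\ge\tfrac12\gamma\sigma\min\{t,1/a\}.
\end{equation}
Each of the $2q$ shifts $\tilde s-s$ is at most $C\sigma$ in absolute value and depends only on earlier noise. With all other noise variables fixed, the map from the original $2q$ variables to the modified ones is thus a triangular bijection that preserves Lebesgue measure. It changes their joint density by a factor of at most $C$. Consequently $\EE|\tilde x_i^{(k)}|\le C\,\EE|x_i^{(k)}|$, and \eqref{eq:gap} implies \eqref{eq:spread}.

\smallskip
\emph{Step 2: the spread biases the average.} Let $m_k=\EE\bar x^{(k)}$ and $d_k=\frac1n\sum_i\EE|x_i^{(k)}|$. By \eqref{eq:avg} and the form of $\phi'$,
\[
m_{k+1}=\Big(1-\frac{2a}3\Big)m_k-\frac a3d_k,\qquad m_0=0 .
\]
All contributions to $m_k$ have the same sign. It follows that
\[
\sum_{k=T}^{2T-1}|m_k|\ge\sum_{T\le j<3T/2}\frac{d_j}{2}\Big(1-\Big(1-\frac{2a}3\Big)^{2T-1-j}\Big)\ge c\sum_{T\le j<3T/2}d_j ,
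\]
where we used $2T-1-j\ge T/4$ and $aT\ge3/4$. Since $T\ge4\tau$, at least $cT$ of these times $j$ are good. By \eqref{eq:spread},
\[
\frac1T\sum_{k=T}^{2T-1}|m_k|\ge c\min\{\gamma\sigma\tau,\ \sigma/L\}.
\]
Finally, $\phi(t)\ge Lt^2/12$. Jensen's inequality and $\gamma>1/(4\mu T)$ give
\[
\cE_T\ge cL\min\{\gamma\sigma\tau,\ \sigma/L\}^2\ge c\min\Big\{\frac{L\sigma^2\tau^2}{\mu^2T^2},\ \frac{\sigma^2}{L}\Big\}.
\]
Together with the two cases treated first, this proves the theorem. \qed

\end{document}
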